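\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{\bf Worst-case semi-convergence factor of the APSS method for integer three-by-three singular saddle point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Aslani and Salkuyeh (arXiv:2208.00814) studied the semi-convergence of the alternating positive semi-definite splitting (APSS) method for three-by-three singular saddle point problems with blocks $A$, $B$, $C$, where $A$ is symmetric positive definite. Their theorem is stated for an arbitrary $B$, but its proof needs full row rank. We determine how much of it survives when $B$ has $m$ rows and rank $m-d$. Semi-convergence can fail, and we give the exact condition for it. Suppose that it holds, and that the blocks are integer matrices with nonzero singular values in $[h/4,h]$. For the parameter $\alpha=h$, the semi-convergence factor $\vartheta$ satisfies $1-\vartheta\ge c$ if $d=0$, and $1-\vartheta\ge c\,d^{-4}h^{-2(m+d^2+d)}$ if $d\ge1$, where $c>0$ is an absolute constant. For fixed $m>d\ge1$ and $h\to\infty$, we construct problems of this class which show that no choice of $\alpha$ does much better. The exponent is exact if $d=1$, correct to within $6d$ if $m>d^2$, and correct to within an absolute factor in every case. We also give a sparse, well-conditioned problem of order $3m$, with entries $0,\pm1,\pm2$ and $d=1$, whose best factor is $1-\Theta(4^{-m})$.

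\section{Introduction}

This paper concerns the iterative solution of the consistent block three-by-three saddle point system
\begin{equation}\label{sys}
\cA{\bf x}\equiv
\begin{pmatrix} A&B^T&0\\ -B&0&-C^T\\ 0&C&0\end{pmatrix}
\begin{pmatrix}x\\y\\z\end{pmatrix}={\bf b},
\end{equation}
where $A\in\mathbb R^{n\times n}$ is symmetric positive definite (SPD), $B\in\mathbb R^{m\times n}$ and $C\in\mathbb R^{l\times m}$. We call $C$ rank-deficient if its rows are linearly dependent, and in that case $\cA$ is singular. We write
\[
d=\dim\nul(B^T),\qquad K=C^TC .
\]
The case $d\ge1$ is a natural one. For example, in a Stokes problem for an enclosed flow the constant pressure belongs to $\nul(B^T)$.

Liang and Zhang \cite{Liang} introduced the APSS method for double saddle point problems. Salkuyeh et al.\ \cite{Salkuyeh} adapted it to the nonsingular system \eqref{sys} and proved convergence for every value of the parameter $\alpha>0$. Chen and Ren \cite{Chen} modified the induced preconditioner and derived quasi-optimal parameters for it. Aslani and Salkuyeh \cite{AS} treated a rank-deficient $C$. Theorem 2 of \cite{AS} asserts that the semi-convergence factor $\vartheta$ is less than one for all $\alpha>0$ and an arbitrary $B$. Its proof uses $d=0$ and gives no rate. The same paper proposes an estimate for $\alpha$ and scales its test problems by their column norms.

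Qualitative criteria are known in more general settings. Bai et al.\ \cite{BGL} and Bai \cite{Bai} characterized the convergence and semi-convergence of the Hermitian and skew-Hermitian splitting (HSS) method for positive semi-definite matrices. Masoudi and Salkuyeh \cite{MS} considered splittings of a nonsingular matrix into two positive semi-definite parts. They gave a criterion in terms of the eigenvectors of the iteration matrix, and an example without convergence. Achleitner et al.\ \cite{AAM} studied the related notion of hypocontractivity. We know of no earlier bounds on the APSS factor for $d\ge1$.

Here we ask how far the result of \cite{AS} extends to $d\ge1$, and how much can be gained by tuning $\alpha$. The method is semi-convergent if and only if $\nul(B^T)$ contains no eigenvector of $K$ with a nonzero eigenvalue. This condition is of the type introduced by Hautus \cite{Hautus}, and is what \cite{BGL,Bai} lead one to expect. Our main contribution is quantitative.

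Real data can be arbitrarily close to violating the condition, so a worst-case rate has to refer to the precision of the data. We therefore consider semi-convergent problems whose blocks are integer matrices with nonzero singular values in $[h/4,h]$. For $d=0$ and $\alpha=h$, the gap $1-\vartheta$ is at least an absolute constant. For fixed $m>d\ge1$ and $h\to\infty$, the worst-case gap with the best $\alpha$ obeys the following bounds, up to factors that depend only on $m$ and $d$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
range & lower bound & upper bound\\ \hline
$d=1$ & $h^{-2m-4}$ & $h^{-2m-4}$\\
$m>d^2$ & $h^{-2(m+d^2+d)}$ & $h^{-2(m+d^2-2d)}$\\
$d<m\le d^2$ & $h^{-2(m+d^2+d)}$ & $h^{-d^2/2}$\\ \hline
\end{tabular}
\end{center}
In all the slow examples, the nonzero singular values of $\cA$ lie within an absolute factor of each other. Large entries are not needed either. Example \ref{ex1} has $d=1$ and entries $0,\pm1,\pm2$, and its best gap is $\Theta(4^{-m})$, both before and after the scaling used in \cite{AS}.

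Bounding a small spectral quantity by the integrality of a determinant is a classical idea; see Mahler \cite{Mahler}. Abrams et al.\ \cite{ALPS} obtained a quadratic exponent for the eigenvalue gaps of nonsymmetric integer matrices, by means of Mignotte's polynomials. Our examples differ from theirs, but share the idea of raising an exponentially small number to a high power.

Section \ref{s2} recalls the method. Section \ref{s3} proves the criterion and the guaranteed rate. Section \ref{s4} states the main theorem and develops a bound that holds for all $\alpha$ at once. The examples of Section \ref{s5} complete the proof, and Section \ref{s6} lists what remains open. All norms are Euclidean, and real subspaces are complexified when necessary.

\section{Review of the APSS method}\label{s2}

Write $\cA=\cA_1+\cA_2$, where
\[
\cA_1=\begin{pmatrix}A&B^T&0\\-B&0&0\\0&0&0\end{pmatrix},\qquad
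\cA_2=\begin{pmatrix}0&0&0\\0&0&-C^T\\0&C&0\end{pmatrix}.
\]
For $\alpha>0$, one APSS step consists of the two solves
\begin{align*}
(\alpha\cI+\cA_1){\bf x}^{(k+\frac12)}&=(\alpha\cI-\cA_2){\bf x}^{(k)}+{\bf b},\\
(\alpha\cI+\cA_2){\bf x}^{(k+1)}&=(\alpha\cI-\cA_1){\bf x}^{(k+\frac12)}+{\bf b}.
\end{align*}
Its iteration matrix is
\[
\cT_\alpha=(\alpha\cI+\cA_2)^{-1}(\alpha\cI+\cA_1)^{-1}(\alpha\cI-\cA_1)(\alpha\cI-\cA_2).
\]

We change the spectral variable, as was done for HSS in \cite{SB}. The product $\cA_1\cA_2$ has the block $-B^TC^T$ in position $(1,3)$ and zeros elsewhere. Hence $\cE=\cI+\alpha^{-2}\cA_1\cA_2$ has the inverse $\cI-\alpha^{-2}\cA_1\cA_2$. Since $(\alpha\cI\pm\cA_1)(\alpha\cI\pm\cA_2)=\alpha(\alpha\cE\pm\cA)$, we have
\[
\cT_\alpha=(\alpha\cI+\cE^{-1}\cA)^{-1}(\alpha\cI-\cE^{-1}\cA).
\]
So the eigenvalues $\lambda\ne1$ of $\cT_\alpha$ correspond to the eigenvalues $\nu\ne0$ of $\cE^{-1}\cA$, with
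\begin{equation}\label{cayley}
\lambda=\frac{\alpha-\nu}{\alpha+\nu},\qquad
1-|\lambda|^2=\frac{4\alpha\re\nu}{|\alpha+\nu|^2}.
\end{equation}
Put $G=I+\alpha^{-2}K$ and $G'=I+\alpha^{-2}CC^T$. The equation $\cA{\bf x}=\nu\cE{\bf x}$ is equivalent to
\begin{equation}\label{eig}
(A-\nu I)x+B^TGy=0,\qquad Bx+C^Tz+\nu y=0,\qquad Cy=\nu z .
\end{equation}
The last two equations give
\begin{equation}\label{eigy}
(K+\nu^2I)y=-\nu Bx .
\end{equation}
Multiply the first equation of \eqref{eig} by $x^*$, and use the second one together with $CGy=\nu G'z$. This gives $x^*Ax=\nu\|x\|^2+\bar\nu\,y^*Gy+\nu\,z^*G'z$, and therefore
\begin{equation}\label{energy}
x^*Ax=(\re\nu)\,\bigl(\|x\|^2+y^*Gy+z^*G'z\bigr).
\end{equation}
In particular, $\re\nu\ge0$.

\section{The semi-convergence of the APSS method for an arbitrary $B$}\label{s3}

\begin{definition}
The method is \emph{semi-convergent} if its iterates tend to a solution of \eqref{sys} from every initial guess. Its \emph{semi-convergence factor} is
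\[
\vartheta(\cT_\alpha)=\max\{|\lambda|:\lambda\in\sigma(\cT_\alpha),\ \lambda\ne1\},
\]
and its \emph{gap} is $1-\vartheta(\cT_\alpha)$.
\end{definition}

Semi-convergence holds if and only if $\vartheta(\cT_\alpha)<1$ and the eigenvalue $1$, if present, is semisimple \cite{BP}. The second requirement is always met. Indeed, $\cT_\alpha$ is similar to the product of the two contractions $(\alpha\cI+\cA_i)^{-1}(\alpha\cI-\cA_i)$, so its powers are bounded; see \cite[Section 3]{AS}. In the semi-convergent case we have $\|\cT_\alpha^k-\lim_j\cT_\alpha^j\|\ge\vartheta^k\ge1-k(1-\vartheta)$. Thus at least $1/(2(1-\vartheta))$ steps are needed to halve the error for all initial guesses.

We describe the size and the conditioning of the blocks by numbers $h>0$ and $\kappa\ge1$ such that
\begin{equation}\label{H}
\text{all nonzero singular values of $A$, $B$ and $C$ lie in }[h/\kappa,\,h].
\end{equation}
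Dividing $A$, $B$, $C$ and $\alpha$ by $h$ does not change $\cT_\alpha$.

\begin{definition}
Let $\cW=\ran(B)+\ran(C^T)$. We set
\[
\delta=h^{-2}\min\{\|Ky-\mu y\|:\ \mu\in\mathbb C,\ y\in\nul(B^T)\cap\cW,\ \|y\|=1\},
\]
and $\delta=1$ if $\nul(B^T)\cap\cW=\{0\}$.
\end{definition}

This is a variant of the distance to uncontrollability \cite{Eising}, and $0\le\delta\le1$. Eigenvectors of $K$ with nonzero eigenvalues lie in $\cW$, while $\nul(B^T)\cap\nul(K)=\cW^\perp$. Hence $\delta=0$ exactly when $\nul(B^T)$ contains an eigenvector of $K$ with a nonzero eigenvalue.

\begin{theorem}\label{t1}
Let $A$ be SPD and let \eqref{H} hold. If $\delta=0$, then $\vartheta(\cT_\alpha)=1$ for every $\alpha>0$. If $\delta>0$, then the APSS method is semi-convergent for every $\alpha>0$, and
\[
1-\vartheta(\cT_\alpha)\ge\frac{(\alpha/h)\,\delta^2}{421\,\kappa^5\beta^3(\alpha/h+3\beta)^2},
\qquad \beta=1+\frac{h^2}{\alpha^2}.
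\]
In particular, $1-\vartheta(\cT_h)\ge\delta^2/(2\cdot10^5\kappa^5)$.
\end{theorem}

\begin{proof}
We may take $h=1$. If $\delta=0$, choose $y\ne0$ with $B^Ty=0$ and $Ky=\mu y$, where $\mu>0$. Then \eqref{eig} holds with $\nu=\imath\sqrt\mu$, $x=0$ and $z=Cy/\nu$. By \eqref{cayley}, $|\lambda|=1$ and $\lambda\ne1$.

Now let $\delta>0$, and let $(x;y;z)\ne0$ satisfy \eqref{eig} with $\nu\ne0$. Note that $G$ and $G'$ have their eigenvalues in $[1,\beta]$. We claim that
\begin{equation}\label{ybound}
\|y\|\le20\beta\kappa\,\delta^{-1}\|x\| .
\end{equation}

\noindent\textbf{\textit{Case 1.}} $|\nu|>2$. By \eqref{eigy}, $\|y\|\le|\nu|(|\nu|^2-1)^{-1}\|x\|\le\|x\|$.

\smallskip
\noindent\textbf{\textit{Case 2.}} $|\nu|\le2$. The second equation of \eqref{eig} shows that $y\in\cW$, so $p=Gy\in\cW$. Write $p=p_0+p_1$, with $p_1\in\ran(B)$ and $p_0\in\nul(B^T)\cap\cW$. The first equation of \eqref{eig} gives $\|p_1\|\le\kappa\|B^Tp\|\le3\kappa\|x\|$. By \eqref{eigy}, $(K+\nu^2I)p=-\nu GBx$. Therefore
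\[
\delta\|p_0\|\le\|(K+\nu^2I)p_0\|\le2\beta\|x\|+5\|p_1\|\le(2\beta+15\kappa)\|x\|.
\]
Since $\|y\|\le\|p_0\|+\|p_1\|$, the claim follows.

\smallskip
If $|\nu|\ge1$, then $\|z\|\le\|y\|$. If $|\nu|<1$, then $z\in\ran(C)$ gives $\|z\|\le\kappa\|C^Tz\|\le\kappa(\|x\|+\|y\|)$. In both cases \eqref{ybound} yields $\|z\|\le21\beta\kappa^2\delta^{-1}\|x\|$. It follows that $x\ne0$, and \eqref{energy} gives
\[
\re\nu\ge\frac{\kappa^{-1}}{\beta\,(1+20^2+21^2)\,\beta^2\kappa^4\delta^{-2}}=\frac{\delta^2}{842\,\beta^3\kappa^5}.
\]
Finally, $|\nu|\le\|\cE^{-1}\|\,\|\cA\|\le3\beta$ and $1-|\lambda|\ge(1-|\lambda|^2)/2$. The assertion follows from \eqref{cayley}.
\end{proof}

\begin{remark}
If $B$ has full row rank, then $\delta=1$. In this case Theorem \ref{t1} recovers the result of \cite{AS} and adds a rate that does not depend on the dimensions. On the other hand, $A=I_2$, $B=\operatorname{diag}(1,0)$, $C=\operatorname{diag}(0,1)$ gives $\delta=0$. So Theorem 2 of \cite{AS} does not hold for an arbitrary $B$.
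\end{remark}

For integer data, a positive $\delta$ cannot be too small.

\begin{lemma}\label{l1}
Let $A$, $B$, $C$ be integer matrices satisfying \eqref{H}, with $A$ SPD. If $d\ge1$ and $\delta>0$, then $\delta\ge d^{-2}h^{-(m+d^2+d)}$.
\end{lemma}

\begin{proof}
We have $h\ge\|A\|\ge1$, so we may assume that $\nul(B^T)\cap\cW\ne\{0\}$. The subspaces $\ran[B,KB,\dots,K^jB]$ of $\cW$ increase strictly with $j$ until they become invariant under $K$. The orthogonal complement of the last one in $\cW$ is invariant under $K$ and lies in $\nul(B^T)$. Since $\delta>0$, it contains no eigenvector, so it is trivial.

Consequently $\cW$ has a basis made of $m-d$ columns of $B$ and of vectors
\[
K^{j_i}b_i,\qquad i=1,\dots,d',
\]
where $d'\le d$, $1\le j_i\le i$, and each $b_i$ is a column of $B$. The Gram determinant of this basis is a positive integer. Divide the first $m-d$ vectors by $h$, and $K^{j_i}b_i$ by $h^{2j_i+1}$. The new vectors have norm at most $1$. They span a volume of at least $h^{-(m+d^2+d)}$, because $m-d+\sum_{i=1}^d(2i+1)=m+d^2+d$.

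Let $(y,\mu)$ attain the minimum that defines $\delta$. Then $\mu=y^*Ky\in[0,h^2]$. Let $Z$ be the square matrix of coordinates of the new vectors in an orthonormal basis of $\cW$ that begins with $y$. As $y^*B=0$, the first row of $Z$ begins with $m-d$ zeros. Its other entries have modulus
\[
h^{-2j_i-1}\bigl|y^*(K^{j_i}-\mu^{j_i}I)b_i\bigr|\le j_i\delta .
\]
By Hadamard's inequality, all cofactors of $Z$ have modulus at most $1$. Expansion along the first row gives $h^{-(m+d^2+d)}\le|\det Z|\le\delta\sum_ij_i\le d^2\delta$.
\end{proof}

\begin{theorem}\label{t2}
Under the assumptions of Lemma \ref{l1},
\[
1-\vartheta(\cT_h)\ge\frac{h^{-2(m+d^2+d)}}{2\cdot10^5\,\kappa^5d^4}.
\]
\end{theorem}

\begin{proof}
Insert the bound of Lemma \ref{l1} into Theorem \ref{t1}.
\end{proof}

\section{Limits of every strategy for the parameter $\alpha$}\label{s4}

\begin{definition}
Let $\mathcal S(m,d,h)$ be the set of integer triples $(A,B,C)$, with any $n$ and $l$, such that $A$ is SPD, $B$ has $m$ rows and rank $m-d$, $C$ is rank-deficient, \eqref{H} holds with $\kappa=4$, and the APSS method is semi-convergent. The worst-case gap under optimal tuning is
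\[
\Gamma(m,d,h)=\inf_{\mathcal S(m,d,h)}\ \sup_{\alpha>0}\ \bigl(1-\vartheta(\cT_\alpha)\bigr).
\]
\end{definition}

The parameter is chosen here with full knowledge of the problem. An upper bound on $\Gamma$ therefore applies to every rule for estimating $\alpha$.

\begin{theorem}\label{main}
Fix $m>d\ge1$. There is an absolute constant $c>0$ such that
\[
\Gamma(m,d,h)\ge c\,d^{-4}h^{-2(m+d^2+d)} .
\]
As $h\to\infty$, the following bounds hold with constants depending only on $m$ and $d$.
\begin{itemize}
\item[(a)] If $d=1$, then $\Gamma(m,d,h)=O(h^{-2m-4})$.
\item[(b)] If $m>d^2$, then $\Gamma(m,d,h)=O(h^{-2(m+d^2-2d)})$.
\item[(c)] In every case, $\Gamma(m,d,h)=O(h^{-d^2/2})$.
\end{itemize}
In particular, for large $h$ the gap $\Gamma(m,d,h)$ lies between constant multiples of $h^{-3(m+d^2)}$ and $h^{-(m+d^2)/4}$.
\end{theorem}

The lower bound is Theorem \ref{t2}. The last assertion follows from $2d\le m+d^2$, from (b) when $m>d^2$, and from (c) when $m\le d^2$. Parts (a)--(c) are proved in Section \ref{s5} with the help of two lemmas. The first is a converse of Theorem \ref{t1} which is uniform over $0<\alpha<\infty$.

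\begin{lemma}\label{l2}
For $\kappa\ge1$ and $\gamma>0$ there is a constant $c_0=c_0(\kappa,\gamma)>0$ with the following property. Let \eqref{H} hold, let $A=sI$ with $s>0$, and let $C$ have full column rank. Let $P$ be the orthogonal projector onto $\nul(B^T)$. Suppose that the restriction of $PK$ to $\nul(B^T)$ has a simple eigenvalue $\mu$, at distance at least $\gamma h^2$ from its other eigenvalues. Let $y_0$ be a corresponding real unit eigenvector, and put
\[
\eta=h^{-2}\|(I-P)KP\|,\qquad \varepsilon=h^{-2}\|(I-P)Ky_0\| .
\]
If $\eta\le c_0$, then $1-\vartheta(\cT_\alpha)\le\varepsilon^2/c_0$ for every $\alpha>0$.
\end{lemma}

\begin{proof}
Take $h=1$. All constants in this proof depend only on $\kappa$ and $\gamma$. We have $\varepsilon\le\eta$, and by Theorem \ref{t1} we may assume that $\varepsilon>0$. The number $\mu$ and the eigenvalues of $K$ lie in $[\kappa^{-2},1]$, and $s\in[\kappa^{-1},1]$.

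For complex $\zeta$ with $|\zeta|\le\kappa^{-2}/2$, put
\[
\nu=\imath\sqrt{\mu-\zeta},\qquad \omega=\frac{\nu}{s-\nu},\qquad
\theta=1+\frac{\mu}{\alpha^2},\qquad R=\theta G^{-1}=(\alpha^2+\mu)(\alpha^2I+K)^{-1},
\]
where the principal square root is used. Then $\theta\ge1$, and $\im\omega=s\im\nu/|s-\nu|^2$ is at least a positive constant. Consider the complex symmetric matrix
\[
\Phi(\zeta)=(K-\mu I+\zeta I)R-\theta\omega BB^T ,
\]
which is analytic in $\zeta$. If $\Phi(\zeta)p=0$ with $p\ne0$, then
\[
y=G^{-1}p,\qquad x=-(s-\nu)^{-1}B^Tp,\qquad z=Cy/\nu
\]
solve \eqref{eig}. We show that this happens for some $\zeta=O(\varepsilon^2)$.

\smallskip
\noindent\textbf{\textit{Step 1.}} \emph{The compression of $\Phi$ to $y_0^\perp$ has a bounded inverse.} Let $K_0=PKP+(I-P)K(I-P)$, and define $R_0$ as $R$ with $K_0$ in place of $K$. Then $\|K-K_0\|=\eta$. The eigenvalues of $K_0$ lie in $[\kappa^{-2},1]$, and those of $R$ and $R_0$ lie in $[\kappa^{-2},\kappa^2]$. Also $R-R_0=R(K_0-K)(\alpha^2I+K_0)^{-1}=O(\eta)$. Hence
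\[
\Phi=\Phi_0+O(\eta+|\zeta|),\qquad \Phi_0=(K_0-\mu I)R_0-\theta\omega BB^T .
\]
The space $y_0^\perp$ is the orthogonal sum of $\nul(B^T)\cap y_0^\perp$ and $\ran(B)$, and both are invariant under $\Phi_0$. On the first, $\Phi_0$ is Hermitian with eigenvalues of modulus at least $\gamma\kappa^{-2}$. For $v$ in the second,
\[
|\im(v^*\Phi_0v)|=\theta\,(\im\omega)\,\|B^Tv\|^2\ge\kappa^{-2}(\im\omega)\|v\|^2 .
\]
So $\Phi_0$ has an inverse of norm $O(1)$ on $y_0^\perp$. The same is true of the compression of $\Phi$, provided that $\eta$ and $|\zeta|$ are at most a small constant $\rho$.

\smallskip
\noindent\textbf{\textit{Step 2.}} \emph{The Schur complement has a small zero.} The vector $r=(K-\mu I)y_0=(I-P)Ky_0$ has norm $\varepsilon$ and is orthogonal to $y_0$. We have $Ry_0=y_0-(\alpha^2I+K)^{-1}r$ and $\Phi y_0=Rr+\zeta Ry_0$. It follows that
\[
\Phi y_0=\zeta y_0+O(\varepsilon),\qquad
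y_0^T\Phi y_0=(Ry_0)^Tr+\zeta\,y_0^TRy_0=\zeta+O(\varepsilon|\zeta|+\varepsilon^2).
\]
Since $\Phi^T=\Phi$, both off-diagonal blocks of $\Phi$ with respect to $\operatorname{span}(y_0)\oplus y_0^\perp$ are $O(\varepsilon)$. By Step 1, the scalar Schur complement $\phi(\zeta)$ of the block on $y_0^\perp$ is analytic for $|\zeta|<\rho$, and
\[
|\phi(\zeta)-\zeta|\le L(\varepsilon|\zeta|+\varepsilon^2)
\]
for a constant $L$. Take $c_0\le\rho$ so small that $Lc_0<1/2$ and $2Lc_0^2<\rho$. Then $|\phi(\zeta)-\zeta|<|\zeta|$ on the circle $|\zeta|=2L\varepsilon^2$. By Rouch\'e's theorem, $\phi$ has a zero inside this circle, and $\Phi$ is singular there.

\smallskip
The corresponding $\nu$ satisfies $0\le\re\nu=O(\varepsilon^2)$ and $|\nu|^2\ge\kappa^{-2}/2$. Since $|\alpha+\nu|^2\ge\alpha^2+|\nu|^2\ge2\alpha|\nu|$, formula \eqref{cayley} gives
\[
1-\vartheta(\cT_\alpha)\le1-|\lambda|^2\le\frac{2\re\nu}{|\nu|}=O(\varepsilon^2).
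\]
Decreasing $c_0$ if necessary completes the proof.
\end{proof}

The second lemma turns symmetric integer matrices into saddle point problems.

\begin{lemma}\label{l3}
Fix $m>d\ge1$ and $\xi>0$. Let $q$ run through an increasing sequence of positive integers whose consecutive ratios tend to $1$. Suppose that for each $q$ there are an integer $m\times(m-d)$ matrix $B_0$, symmetric integer $m\times m$ matrices $M$ and $E$, and a real $m\times d$ matrix $Y$ with orthonormal columns, such that:
\begin{itemize}
\item[(i)] $B_0^TY=0$, all singular values of $B_0$ are $(1+o(1))q$, and $\|M\|+\|E\|=O(q^2)$;
\item[(ii)] $Y^TEY$ is a multiple of $I$, and $MY=YF$, where $F/q^2$ tends to a matrix that has $0$ as a simple eigenvalue;
\item[(iii)] $(I-YY^T)EYu\ne0$ for every eigenvector $u$ of $F$;
\item[(iv)] $\|(I-YY^T)EYu\|=O(q^{2-\xi})$ when $u$ is a unit eigenvector for the eigenvalue of $F$ of least modulus.
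\end{itemize}
Then $\Gamma(m,d,h)=O(h^{-2\xi})$ as $h\to\infty$.
\end{lemma}

\begin{proof}
Fix a positive integer $w$ with $\|M\|+\|E\|\le w^2q^2/(2m)$ for all $q$. Let $\Lambda$ be a positive integer, to be fixed below. Put
\[
s=\Lambda wq,\qquad A=sI,\qquad B=\Lambda wB_0,\qquad K=s^2I+\Lambda^2M+E .
\]
We choose $q=q(h)$ so that $s/h\to1/2$.

Since $\|K-s^2I\|\le s^2/(2m)$, the matrix $K$ is diagonally dominant. It is therefore a combination, with nonnegative integer coefficients, of the matrices $e_ie_i^T$ and $(e_i\pm e_j)(e_i\pm e_j)^T$, with one sign for each pair $i<j$. Writing each coefficient as a sum of four squares gives $K=C^TC$, where $C$ is an integer matrix with $2m(m+1)>m$ rows. This $C$ has dependent rows and full column rank. Its singular values lie in $[s\sqrt{3}/2,\,s\sqrt{5}/2]$, so \eqref{H} holds with $\kappa=4$ for large $h$.

We have $\nul(B^T)=\ran(Y)$ and $P=YY^T$. By (ii), $Y^TKY$ is $\Lambda^2F$ plus a multiple of $I$, and $(I-P)KY=(I-P)EY$. By (iii), no eigenvector of $K$ lies in $\nul(B^T)$. Hence $(A,B,C)\in\mathcal S(m,d,h)$.

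For large $q$, the eigenvalue of $F$ of least modulus is simple and at distance at least $\gamma_0q^2$ from the others, for a fixed $\gamma_0>0$. The separation in Lemma \ref{l2} thus holds for large $h$ with $\gamma=\gamma_0/(5w^2)$, which does not depend on $\Lambda$. Moreover $\eta\le\|E\|/h^2\le\Lambda^{-2}$. Fix $\Lambda$ so that $\Lambda^{-2}\le c_0(4,\gamma)$. By (iv), $\varepsilon=O(h^{-\xi})$, and Lemma \ref{l2} gives the result.
\end{proof}

\section{Extremal examples}\label{s5}

The first example has bounded entries and growing order. The other three prove parts (a), (b) and (c) of Theorem \ref{main}.

\begin{example}[small entries]\label{ex1}
Let $m\ge3$ and $A=2I_{m-1}$. Let $B$ have the columns $e_j-2e_{j+1}$, $1\le j\le m-1$. Let $C^T$ have the $m+1$ columns
\[
2e_j+e_{j+1}\ \ (1\le j\le m-2),\qquad 2e_{m-1}-e_m,\qquad 2e_m+e_1,\qquad e_m-2e_1 .
\]
Then $\cA$ is singular, has order $3m$, and has at most four nonzero entries in each row. We show that the APSS method is semi-convergent for every $\alpha>0$ and that
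\begin{equation}\label{four}
\sup_{\alpha>0}\bigl(1-\vartheta(\cT_\alpha)\bigr)=\Theta(4^{-m}),
\end{equation}
with absolute constants.

Adding the outer products of the columns of $B$ and $C^T$ gives
\begin{equation}\label{ten}
K+BB^T=10I-4(e_{m-1}e_m^T+e_me_{m-1}^T).
\end{equation}
The singular values of $B$ lie in $[1,3]$. By \eqref{ten}, $K=J(10I-BB^T)J$ with $J=\operatorname{diag}(1,\dots,1,-1)$, so those of $C$ lie in $[1,\sqrt{10}]$. Thus $C$ has full column rank, and \eqref{H} holds with $h=\sqrt{10}$ and $\kappa=4$.

The space $\nul(B^T)$ is spanned by $y=(2^{-1},\dots,2^{-m})^T$. By \eqref{ten},
\[
Ky=10y+r,\qquad r=-2^{2-m}(e_{m-1}+2e_m).
\]
Since $r_1=0$ and $y_1^2\ge\frac34\|y\|^2$, the distance from $r$ to $\operatorname{span}(y)$ lies between $\frac{\sqrt3}{2}\|r\|$ and $\|r\|$. Hence $\delta=\eta=\varepsilon=\Theta(2^{-m})$. Theorem \ref{t1} gives semi-convergence and the lower bound in \eqref{four}. Lemma \ref{l2} gives the upper bound for large $m$, and for bounded $m$ that bound is trivial.

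In \cite{AS}, the matrix $\cA$ is replaced by $\mathcal D^{-1/2}\cA\mathcal D^{-1/2}$, where $\mathcal D$ is the diagonal matrix of column norms. Here the columns in the three groups have norms $3$, $\sqrt{10}$ and $\sqrt5$. The scaling therefore only divides $A$, $B$, $C$ by $3$, $90^{1/4}$, $50^{1/4}$. Afterwards \eqref{H} holds with $h=2^{1/4}$ and $\kappa=4$, and $\delta$ is unchanged. So \eqref{four} also holds for the scaled problem.
\end{example}

\begin{example}[proof of Theorem \ref{main}(a)]\label{ex2}
Let $d=1$ and let $q$ run through the integers $q\ge2$. Let $B_0$ have the columns $qe_j-e_{j+1}$, $1\le j\le m-1$. Put $v=(1,q,\dots,q^{m-1})^T$, $Y=v/\|v\|$, $M=0$ and $F=0$. Let $E$ be the Hankel matrix with
\[
E_{ij}=1\ \text{ if } i+j=m+1,\qquad E_{ij}=-q\ \text{ if } i+j=m,\qquad E_{ij}=0\ \text{ otherwise}.
\]
Then $Ev=e_m$. The distance from $e_m$ to $\operatorname{span}(v)$ is positive and at most $\|e_m-q^{1-m}v\|=O(q^{-1})$. Hence $0<\|(I-YY^T)EY\|=O(q^{-m})$, and Lemma \ref{l3} applies with $\xi=m+2$.
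\end{example}

The last two examples need a tridiagonal integer matrix that has a very small eigenvalue, and whose off-diagonal entries are all divisible by $q^2$. We obtain one from a standard representation of $\mathfrak{sl}_2$. For $r\ge1$, let $N$ be the matrix of the operator $(X_1-X_2)(\partial_1+\partial_2)$ on binary forms of degree $r-1$, in the basis $X_1^{r-1-j}X_2^j$, $0\le j<r$. It is tridiagonal, with
\[
N_{jj}=r-1-2j,\qquad N_{j,j+1}=j+1,\qquad N_{j+1,j}=-(r-1-j).
\]
The two factors of the operator commute, and $(\partial_1+\partial_2)^r$ annihilates these forms. So $N$ is nilpotent.

Let $D$ be diagonal with $D_{jj}=(-1)^j\binom{r-1}{j}$. Then $S=ND$ is a singular symmetric tridiagonal integer matrix with nonzero off-diagonal entries. In particular, $0$ is a simple eigenvalue of $S$. Define
\begin{equation}\label{Fr}
F_r=D+q^2S=(I+q^2N)D,\qquad\text{so that}\qquad \det F_r=\det D\ne0 .
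\end{equation}
As $q\to\infty$ we have $F_r/q^2\to S$, so $r-1$ eigenvalues of $F_r$ have exact order $q^2$. By \eqref{Fr}, the remaining one is $O(q^{-2(r-1)})$. Since $F_r$ is tridiagonal with nonzero off-diagonal entries, each of its eigenvectors has a nonzero first entry.

\begin{example}[proof of Theorem \ref{main}(b)]\label{ex3}
Let $m>d^2$ and $F=F_d$, with rows and columns numbered from $0$ to $d-1$. Put
\[
k=\Bigl\lfloor\frac{m+d^2-1}{2d}\Bigr\rfloor,\qquad\text{so that}\qquad k\ge d,\quad 2kd-d^2<m,\quad 2kd\ge m+d^2-2d .
\]
The first column of $F^k$ is almost orthogonal to the eigenvector of the small eigenvalue of $F$, but its entries are far too large to be used directly. We shall represent a multiple of this column as $Y^Tf$, where $f$ is an integer vector of norm $O(q^2)$. Entry $j$ of the column is divisible by $q^{2j}$, and so it needs $2j$ fewer coordinates of $f$. These savings produce the term $d^2$.

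\smallskip
\noindent\emph{The null space.} For odd $a\ge3$, put $b=(a^2-1)/2$ and $q=b+1$. Then $a^2+b^2=q^2$, the number $a$ is coprime to $b$ and to $q$, and the ratio of consecutive values of $q$ tends to $1$. The $(i+1)\times i$ matrix
\[
J_i=\begin{pmatrix}qI_{i-1}&0\\0&b\\0&a\end{pmatrix}
\]
satisfies $J_i^TJ_i=q^2I$. Let $v_1=(1)$ and $v_{i+1}=J_iv_i$. Then $\|v_i\|=q^{i-1}$, and for $i\ge2$,
\[
v_i=(bq^{i-2},\ abq^{i-3},\ \dots,\ a^{i-2}b,\ a^{i-1})^T .
\]
The first and last entries of $v_i$ are coprime. Let $L_i$ be the $i\times(i-1)$ matrix with the columns $ae_j-qe_{j+1}$, $1\le j\le i-2$, and $ae_{i-1}-be_i$; the matrix $L_1$ has no columns. Then $L_i^Tv_i=0$. The singular values of $L_i$ lie in $[b-a,\,q+a]$, so they are $(1+o(1))q$.

Divide the $m$ coordinates into $d$ groups of sizes
\[
n_j=2(k-j)-1,\qquad 0\le j\le d-1,
\]
and a last group. The last group is nonempty, because $\sum_jn_j=2kd-d^2<m$. Let
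\[
B_0=L_{n_0}\oplus\dots\oplus L_{n_{d-1}}\oplus qI .
\]
Let column $j$ of $Y$ be the unit vector $\hat v_j=q^{-2(k-j-1)}v_{n_j}$, placed in group $j$. Then $B_0^TY=0$.

\smallskip
\noindent\emph{The matrix $M$.} For $0\le j\le d-2$, the integer matrix $U_j=J_{n_j-1}J_{n_j-2}$ satisfies
\[
U_j^TU_j=q^4I,\qquad U_j\hat v_{j+1}=q^2\hat v_j,\qquad U_j^T\hat v_j=q^2\hat v_{j+1}.
\]
Let $M$ be the symmetric block tridiagonal matrix whose $(j,j)$ block is $F_{jj}I$ and whose $(j,j+1)$ block is $S_{j,j+1}U_j$, extended by zeros on the last group. Then $M$ is an integer matrix and $\|M\|=O(q^2)$. Since $F_{j,j+1}=q^2S_{j,j+1}$, we have $MY=YF$.

\smallskip
\noindent\emph{The matrix $E$.} We seek an integer vector $f$ with
\begin{equation}\label{digits}
(Y^Tf)_j=q^{2-2k}(F^k)_{j0},\qquad 0\le j\le d-1 .
\end{equation}
If $f^{(j)}$ is the part of $f$ in group $j$, this means that $v_{n_j}^Tf^{(j)}=q^{-2j}(F^k)_{j0}$. Each nonzero term in the expansion of $(F^k)_{j0}$ contains at least $j$ off-diagonal entries of $F$, so the right-hand side is an integer. The entries of $v_{n_j}$ have greatest common divisor $1$, so an integer solution exists.

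The component of $f$ orthogonal to $\ran(Y)$ is a real combination of the columns of $B_0$. Round its coefficients to integers and subtract the resulting vector from $f$. This preserves \eqref{digits} and reduces that component to $O(q)$. By \eqref{digits}, $\|Y^Tf\|=O(q^2)$, and hence $\|f\|=O(q^2)$.

Set $E=e_mf^T+fe_m^T$. Since $e_m^TY=0$, we have $Y^TEY=0$. Thus conditions (i) and (ii) of Lemma \ref{l3} hold. If $Fu=\tau u$ with $u\ne0$, then \eqref{digits} gives
\[
(I-YY^T)EYu=(f^TYu)\,e_m=q^{2-2k}\tau^ku_0\,e_m .
\]
This vector is nonzero, because $\tau\ne0$ and $u_0\ne0$. For the eigenvalue $\tau=O(q^{-2(d-1)})$ and $\|u\|=1$, its norm is $O(q^{2-2kd})$. So Lemma \ref{l3} applies with $\xi=2kd\ge m+d^2-2d$.
\end{example}

\begin{example}[proof of Theorem \ref{main}(c)]\label{ex4}
Here we use the fact, known in physics as antiresonance \cite{Fano}, that a pendant vertex suppresses transmission along a path near its own frequency. Let $q$ run through the integers $q\ge2$. Put $t=\lfloor(d+1)/4\rfloor$ and $r=d-2t\ge1$.

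Define a symmetric matrix $F$ of order $d$ as follows. Place $F_r$ on the indices $t+1,\dots,t+r$. For $1\le j\le t$, put $q^2$ in the positions $(j,j+1)$ and $(j,t+r+j)$ and in the transposed positions. All other entries are zero. Thus the index $t+r+j$ is a pendant vertex attached to $j$.

Expansion along the pendant rows and columns gives
\[
\det(F/q^2)=(-1)^t\det(F_r/q^2)=(-1)^tq^{-2r}\det D\ne0 .
\]
Next consider a null vector of $\lim F/q^2$. The pendant rows say that it vanishes at $1,\dots,t$. Rows $t+1,\dots,t+r$ then say that its part on these indices lies in $\nul(S)$. Rows $1,\dots,t$ determine its pendant entries. So $0$ is a simple eigenvalue of the limit, and the eigenvalue of $F/q^2$ of least modulus is $O(q^{-2r})$.

Let $Fu=q^2\tau u$ with $\|u\|=1$. Then $\tau\ne0$, and the pendant rows give $u_{t+r+j}=u_j/\tau$. With the convention $u_0=0$, the first $t$ rows become
\[
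u_{j+1}=(\tau-\tau^{-1})u_j-u_{j-1},\qquad 1\le j\le t .
\]
If $u_1=0$, then these relations and the tridiagonal structure of $F_r$ force $u=0$. Hence $u_1\ne0$. If $|\tau|\le1/4$, induction gives $|u_{j+1}|\ge|u_j|/(2|\tau|)$ for $1\le j\le t$. For the eigenvalue of least modulus we obtain $|u_1|\le(2|\tau|)^t=O(q^{-2rt})$.

Now take
\[
Y=\begin{pmatrix}I_d\\0\end{pmatrix},\qquad B_0=\begin{pmatrix}0\\qI_{m-d}\end{pmatrix},\qquad M=F\oplus0,\qquad E=e_me_1^T+e_1e_m^T .
\]
Then $Y^TEY=0$ and $(I-YY^T)EYu=u_1e_m$, so Lemma \ref{l3} applies with $\xi=2rt+2$. Since $|t-d/4|\le1/2$,
\[
2\xi=4t(d-2t)+4=\frac{d^2}{2}-8\Bigl(t-\frac d4\Bigr)^2+4\ge\frac{d^2}{2}.
\]
This completes the proof of Theorem \ref{main}.
\end{example}

\begin{remark}\label{r2}
The slow convergence in these examples is not caused by ill-conditioning. In all of them $C$ has full column rank. Normalize $h=1$, and let ${\bf x}=(x;y;z)$ satisfy $z\in\ran(C)$. The third, first and second block rows of $\cA$ give, in turn,
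\[
\|y\|\le\kappa\|\cA{\bf x}\|,\qquad \|x\|\le2\kappa^2\|\cA{\bf x}\|,\qquad \|z\|\le3\kappa^3\|\cA{\bf x}\| .
\]
The matrix $\cA$ vanishes on the orthogonal complement of these vectors. So its nonzero singular values lie in $[1/(6\kappa^3),\,3]$, with $\kappa=4$.
\end{remark}

\begin{remark}
Our upper bounds concern the stationary iteration, and do not limit the use of APSS as a preconditioner. For the examples with $\alpha=h=1$, Remark \ref{r2} and $\|\cE\|\le2$ show that every nonzero $\nu$ satisfies $1/(12\kappa^3)\le|\nu|\le6$. Hence $|1-\lambda|=2|\nu|/|1+\nu|$ is at least an absolute constant. Since $|(1+\lambda)/2|^2\le1-|1-\lambda|^2/4$, the averaged iteration with matrix $(\cI+\cT_h)/2$ has a gap that is at least an absolute constant. Averaging is a known remedy when a splitting iteration fails to converge \cite{BG,MS}. Example \ref{ex1} shows that it can improve the gap by an exponential factor even when the original method is semi-convergent for every $\alpha$.
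\end{remark}

\section{Conclusions}\label{s6}

Unconditional semi-convergence of the APSS method extends to a matrix $B$ without full row rank exactly when $\delta>0$. Unlike the case of full row rank, the rate is then not controlled by the conditioning of the problem, whatever parameter is used. For integer blocks with nonzero singular values in $[h/4,h]$, fixed $m>d\ge1$ and $h\to\infty$, the exponent of the worst-case gap is $2m+4$ when $d=1$. It lies between $2(m+d^2-2d)$ and $2(m+d^2+d)$ when $m>d^2$. We have not determined the exact exponent for $d\ge2$, and for $d<m\le d^2$ we have determined it only up to an absolute factor.

\end{document}
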